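# Limits of Identifying Heterogeneity from Many Small Data Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Gu and Chen (2025) test whether one component of an M-estimation parameter is common to $K$ data blocks. Their guarantees require the block size $n$ to diverge. We study the *resolution* $\rho_n$, the smallest heterogeneity that any test can detect when $n$ is fixed and $K\to\infty$. Among analytic generalized linear losses in dimension $p\ge2$, least squares is the only one for which a bounded block size always suffices, and the exact requirement is $n\ge2p$. For least squares with $n\le p-2$, we determine $\rho_n$ within a factor of two. It decays at the Chebyshev rate in the condition number of the design. For logistic regression with $p\ge3$ and $r>2$ moments of the covariates, $\rho_n$ is of exact order $n^{1-r}$, although the loss is analytic. Each lower bound is given by a homogeneous and a heterogeneous population of blocks that generate the same distribution of the data for every $K$.

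## 1 Introduction

Distributed estimators combine local summaries from data blocks that cannot be pooled (Zhang, Duchi and Wainwright, 2013). When the blocks have different distributions, only the common components of the parameter should be combined. The methods of Duan, Ning and Chen (2022) and Gu and Chen (2023) take these components as known.

Xiao, Gu and Chen (2025), hereafter XGC, proposed tests to find them, with emphasis on a large number $K$ of blocks. Their Wald-type test is shown to be consistent for $K=o(n_{\min})$, where $n_{\min}$ is the smallest block size. Their extreme contrast test is shown to be consistent for $K=o(n_{\min}^v)$, where $v$ is a moment index. Both need $n_{\min}\to\infty$. This leaves open whether more blocks can make up for small blocks.

Related questions arise for panel data. The slope homogeneity tests of Pesaran and Yamagata (2008) and Breitung, Roling and Salish (2016), and the variance estimators of Kline, Saggio and Sølvsten (2020), accommodate short panels. They rely on a correctly specified linear conditional mean, which M-estimation does not assume. In likelihood models, Bonhomme, Jochmans and Weidner (2024) allow the number of units to be any fixed power of the panel length. Chamberlain (2010) proved an impossibility result for two-period binary panels. For a single multinomial sample, McCormack (2025) showed that unbiased tests exist exactly when a polynomial separates the hypotheses. To our knowledge, the heterogeneity that remains undetectable at a given block size has not been determined for either regression loss used by XGC.

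This paper studies that quantity, denoted by $\rho_n$. The results are as follows, where $R$ bounds the norm of the parameter, $\kappa$ is the condition number bound and $T_m$ is the Chebyshev polynomial.

| Loss | Range | Resolution |
|---|---|---|
| Least squares | $n\le p-2$ | between 1 and 2 times $R/T_{\lfloor n/2\rfloor}\big(\frac{\kappa+1}{\kappa-1}\big)$ |
| Least squares | all $n,p$ | zero if and only if $n\ge2p$ |
| Any other analytic generalized linear loss | $p\ge2$ | positive for every $n$ |
| Logistic, $r>2$ moments | $p\ge3$ | of exact order $n^{1-r}$ |

For least squares, we also show that the two requirements $K=o(n_{\min})$ and $n_{\min}\to\infty$ in XGC's consistency result can be replaced by $n_{\min}\ge2p$.

Several of our tools have known sources.

- Moment matching is standard in lower bounds (Lepski, Nemirovski and Spokoiny, 1999). Tian, Kong and Valiant (2017) use it for many small samples, and Kania et al. (2025) use it for imprecise null hypotheses.
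- The extremal spectrum in Theorem 1 comes from the complexity theory of linear equations (Nemirovski, 1992). Polynomial approximation of an inverse covariance matrix is used by Kong and Valiant (2018).
- Determinant weights remove inversion bias in Dereziński and Mahoney (2019). Products of independent local replicas are used by Niu et al. (2024), among others.
- The change of variables in Theorem 4 underlies the Kac–Rice formula, which Skovgaard (1990) used for minimum contrast estimators.

Section 2 defines the resolution. Section 3 treats least squares, Section 4 treats other losses, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_p$ for the standard basis, and $\sigma(u)=1/(1+e^{-u})$. Constants $c,C$ may depend on $p$ and on the class of distributions, but not on $K$ or the block sizes.

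The blocks are independent. Block $k$ holds $n_k$ independent observations $(X,Y)\in\mathbb R^p\times\mathbb R$ from a law $F_k$ in a known class $\mathcal F$. For a strictly convex function $b$, let
$$\theta(F)=\arg\min_\theta\ \mathbb E_F\{b(X^\top\theta)-YX^\top\theta\},\qquad \theta_k=\theta(F_k).$$
Least squares has $b(u)=u^2/2$, and logistic regression has $b(u)=\log(1+e^u)$. As in XGC, no model for $Y$ given $X$ is assumed, and the hypothesis is
$$\mathcal H_0^{(j)}:\ \theta_1^{(j)}=\dots=\theta_K^{(j)}.$$
The other components may vary between blocks. Heterogeneity is measured by
$$s_j^2=\min_{c\in\mathbb R}\frac1K\sum_{k=1}^K(\theta_k^{(j)}-c)^2 .$$

Except in Theorem 2(i), we take $n_k=n$ for all $k$. Define
$$\mathcal R_{n,K}(\rho)=\inf_\phi\Big\{\sup_{s_j=0}\mathbb E\phi+\sup_{s_j\ge\rho}\mathbb E(1-\phi)\Big\},\qquad
\rho_n(\mathcal F)=\inf\Big\{\rho>0:\lim_{K\to\infty}\mathcal R_{n,K}(\rho)=0\Big\}.$$
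The suprema are over $\mathcal F^K$, and an empty supremum is zero. The test $\phi$ may use all the raw data. We consider three classes. Each is invariant under permutations of the covariates, so $\rho_n$ does not depend on $j$.

**Assumption L (Least squares).** The class $\mathcal L$ consists of the laws with
$$\lambda I\preceq\mathbb EXX^\top\preceq\Lambda I,\qquad \|\theta(F)\|\le R,\qquad \mathbb E\|X\|^4+\mathbb E\|XY\|^2\le M.$$
Here $0<\lambda<\Lambda$, $R>0$ and $M\ge p^2\Lambda^2+p\Lambda(1+\Lambda R^2)$.

**Assumption B (Bounded data).** The class $\mathcal B_M$ consists of the laws for which $\|X\|$, $|Y|$ and $\|\theta(F)\|$ are at most $M$, and both $\mathbb EXX^\top$ and $\mathbb E[\{b'(X^\top\theta(F))-Y\}^2XX^\top]$ are at least $M^{-1}I$.

**Assumption T (Logistic loss with heavy tails).** For $r>2$, the class $\mathcal T_r$ consists of the laws with
$$Y\in\{0,1\},\qquad \mathbb EXX^\top\succeq\lambda I,\qquad \|\theta(F)\|\le R,\qquad \mathbb E\|X\|^r\le M.$$

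Two finitely supported priors $\pi_0,\pi_1$ on $\mathcal F$ form a *hidden pair of size* $\delta>0$ if
$$\int F^{\otimes n}\,d\pi_0=\int F^{\otimes n}\,d\pi_1,$$
and $\theta^{(j)}(F)$ is constant under $\pi_0$ but has standard deviation $\delta$ under $\pi_1$.

**Lemma 1.** *If a hidden pair of size $\delta$ exists, then $\mathcal R_{n,K}(\rho)\to1$ for every $0<\rho<\delta$. In particular, $\rho_n(\mathcal F)\ge\delta$.*

*Proof.* Draw $F_1,\dots,F_K$ independently from one of the priors. The data have the same law in both cases, so the two averaged error probabilities of any test sum to one. Hence $\mathcal R_{n,K}(\rho)\ge1-\pi_1^{\otimes K}(s_j<\rho)$. Under $\pi_1$, $s_j\to\delta$ by the law of large numbers. ∎

**Lemma 2.** *Let $g$ be a statistic of $\lfloor n/2\rfloor$ observations. Suppose that $|\mathbb E_Fg-\theta^{(j)}(F)|\le\beta$ on $\mathcal F$, and that $\sup_{\mathcal F}\mathbb E_F|g|^a<\infty$ for some $a>1$. Then $\rho_n(\mathcal F)\le2\beta$.*

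*Proof.* Compute independent copies $g_k,g_k'$ in block $k$, and set $V=K^{-1}\sum_kg_kg_k'-\bar g\,\bar g'$. Let $\tilde s$ be the empirical standard deviation of the numbers $\mathbb Eg_k$, so that $|\tilde s-s_j|\le\beta$. The variables $g_k$, $g'_k$ and $g_kg_k'$ have bounded $a$-th moments. The weak law of large numbers therefore gives $V-\tilde s^2\to0$ in probability, uniformly over $\mathcal F^K$. For $\rho>2\beta$, the test $V>\rho^2/4$ has vanishing errors. ∎

## 3 Resolution for Least Squares

Write $\Sigma=\mathbb EXX^\top$ and $\mu=\mathbb EXY$, so that $\theta(F)=\Sigma^{-1}\mu$.

### 3.1 Blocks Smaller than the Dimension

When $n<p$, the local least squares estimator is not unique, and XGC's statistics are undefined. Heterogeneity can still be detected down to an explicit level. Let
$$\kappa=\frac\Lambda\lambda,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_m=T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q^m+q^{-m}}2 .$$

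**Theorem 1 (Resolution for least squares).** *Let $m=\lfloor n/2\rfloor$. If $p\ge2m+2$, then*
$$\frac R{\tau_m}\le\rho_n(\mathcal L)\le\frac{2R}{\tau_m}.$$
*The upper bound holds for every $p$. The lower bound holds even within correctly specified linear models with independent standard normal errors.*

In high dimension, the block size needed for resolution $\varepsilon R$ is thus asymptotic to $2\log(1/\varepsilon)/\log(1/q)$ as $\varepsilon\to0$. This is about $\sqrt\kappa\log(1/\varepsilon)$ for large $\kappa$.

The hidden heterogeneity can be large. Take $\kappa=100$, $n=11$ and $p\ge12$. A coefficient of magnitude above $0.64R$, with a random sign in each block, can then be indistinguishable from one that is zero in every block.

### 3.2 A Determinant Contrast Test

For fixed $p$, the resolution reaches zero at a finite block size. Let $d_k=\det\Sigma_k$, and let $a_k$ be the determinant obtained by replacing row $j$ of $\Sigma_k$ with $\mu_k^\top$. Cramer's rule gives
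$$a_k-cd_k=d_k(\theta_k^{(j)}-c).$$
A determinant is linear in each row, so estimating its rows from independent samples gives an unbiased estimate.

**Algorithm 1 (Determinant contrast test with threshold $t>0$).**

1. Block $k$ forms two groups, each consisting of $p$ subsamples of size $\lfloor n_k/(2p)\rfloor$. All $2p$ subsamples are disjoint.
2. In group $i\in\{1,2\}$, it estimates row $l$ of both matrices by an average over subsample $l$. It sends the resulting determinants $\hat a_k^{[i]},\hat d_k^{[i]}$ to the server.
3. The server rejects $\mathcal H_0^{(j)}$ if $\min_{|c|\le R}\widehat Q(c)>t\sqrt K$, where
$$\widehat Q(c)=\sum_{k=1}^Kn_k\big(\hat a_k^{[1]}-c\hat d_k^{[1]}\big)\big(\hat a_k^{[2]}-c\hat d_k^{[2]}\big).$$

Put $D_j=\min_c\sum_kn_k(\theta_k^{(j)}-c)^2$.

**Theorem 2 (Exact block size).**

*(i) There is $C_0=C_0(p,R,M)$ such that the following holds on $\mathcal L$, for every $K$ and all block sizes with $n_{\min}\ge2p$. Algorithm 1 has type I error at most $C_0/t$. If $D_j\ge4\lambda^{-2p}t\sqrt K$, its type II error is at most $4C_0\lambda^{-2p}\sqrt K/D_j$.*

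*(ii) $\rho_n(\mathcal L)=0$ if and only if $n\ge2p$.*

Under XGC's Assumption 3, their noncentrality parameter $\nu^{(j)}_{N,K}$ has the same order as $D_j/\sqrt K$. Part (i) therefore gives consistency under the signal condition of their Theorem 1. It imposes no relation between $K$ and the block sizes, and no balance among the latter. Taking $t=C_0p/\alpha$ controls the family-wise error rate at $\alpha$. Each block sends four numbers per component, in one round.

## 4 Resolution for Non-quadratic Losses

### 4.1 A Characterization of Least Squares

No other analytic loss in our family has a threshold like that of Theorem 2.

**Theorem 3 (Bounded blocks suffice only for least squares).** *Let $p\ge2$, and let $b$ be real analytic on $\mathbb R$ with $b''>0$.*

*(i) If $b$ is quadratic, then $\rho_n(\mathcal B_M)=0$ for all $M$ and all $n\ge2p$.*

*(ii) Otherwise there is an $M$, depending only on $b$ and $p$, such that $\rho_n(\mathcal B_M)>0$ for every $n$.*

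*For the logistic loss, (ii) holds even within correctly specified logistic models.*

The class $\mathcal B_M$ satisfies XGC's Assumptions 1–3 for every $v$, with the ball of radius $M+1$ as parameter space. Their requirement of growing blocks therefore cannot be removed for logistic regression, Poisson regression or any other non-quadratic loss of this form. This holds for all tests, with unlimited communication.

### 4.2 Logistic Regression with Heavy-tailed Covariates

XGC assume only finitely many moments. For the logistic loss, the number of moments determines the order of the resolution.

**Theorem 4 (Resolution for logistic regression).** *Let $r>2$, $p\ge3$, $0<\lambda\le1/(2p)$, $R\ge2$ and $M\ge2$. There are constants $0<c<C$ such that*
$$c\,n^{1-r}\le\rho_n(\mathcal T_r)\le C\,n^{1-r}\qquad\text{for all }n\ge1.$$
*The upper bound holds for all $p\ge1$ and all positive $\lambda,R,M$.*

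For $r\ge12$, the class $\mathcal T_r$ satisfies XGC's assumptions with $v=r/6$, because their Lipschitz envelopes can be taken proportional to $\|x\|^3$. Their Wald guarantee needs $s_j\gg n^{-1/2}K^{-1/4}$ and $K=o(n)$, so it does not reach $n^{-3/4}$. Theorem 4 shows that more blocks can lower the detectable level to $n^{1-r}$ and no further.

The exponent has a simple origin. Covariates of norm $n$ may have probability of order $n^{-r}$. They can add to the expected score an oscillation of height $n^{1-r}$ and wavelength $1/n$ in a nuisance component. Along an affine family of laws, expectations of block statistics are polynomials of degree $n$, which cannot follow this oscillation.

This lower bound needs misspecification. Under a correct model, setting large covariate vectors to zero leaves $\theta(F)$ unchanged. The upper bound then applies for every $r$, so the resolution decays faster than any power of $n$. By Theorem 3, it can still be positive for every $n$.

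## 5 Conclusions

For least squares, XGC's growth conditions can be replaced by $n_{\min}\ge2p$, and this bound is exact. For every other analytic generalized linear loss, any fixed block size leaves some heterogeneity undetectable. Theorems 1 and 4 give its size for high-dimensional least squares and for logistic regression under a moment bound.

We have not found matching bounds for least squares when $p-1\le n<2p$, or for logistic regression when $p=2$. The upper bounds in Theorems 1 and 4 concern the limit $K\to\infty$, and we do not claim that those tests use the fewest possible blocks.

## Appendix A. Proofs for Main Theorems

Lemmas 3–5 are stated and proved in Appendix B. All lower bounds take $j=1$.

### A.1 Proof for Theorem 1

**Upper bound.** Let
$$\widetilde T(x)=T_m\Big(\frac{\Lambda+\lambda-2x}{\Lambda-\lambda}\Big).$$
Then $|\widetilde T|\le1$ on $[\lambda,\Lambda]$ and $\widetilde T(0)=\tau_m$. Hence $P(x)=\{1-\widetilde T(x)/\tau_m\}/x$ is a polynomial of degree at most $m-1$, with $P=0$ if $m=0$. It satisfies
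$$\|\theta(F)-P(\Sigma)\mu\|=\|\widetilde T(\Sigma)\theta(F)\|/\tau_m\le R/\tau_m .$$
For $l<m$, the product $(X_1X_1^\top)\cdots(X_lX_l^\top)X_{l+1}Y_{l+1}$ is unbiased for $\Sigma^l\mu$ and has second moment at most $M^{l+1}$. Lemma 2 applies with $\beta=R/\tau_m$.

**Lower bound.** Given $p$ equations $x_i^\top\theta=y_i$ in $\mathbb R^p$, define a law by
$$X=\sqrt p\,x_I,\qquad Y=\sqrt p\,y_I+Z, \tag{1}$$
where $I$ is uniform on $\{1,\dots,p\}$ and $Z$ is an independent standard normal variable. Then $\Sigma=\sum_ix_ix_i^\top$ and $\mu=\sum_ix_iy_i$.

Suppose that $\Sigma$ has spectrum in $[\lambda,\Lambda]$ and that the solution $\theta$ has norm at most $R$. Then $Y=X^\top\theta+Z$, $\|X\|^2\le p\Lambda$ and $\mathbb EY^2\le1+\Lambda R^2$. So the law belongs to $\mathcal L$.

Take two copies of the system in Lemma 3 with $d=m+1$, on disjoint coordinates, with sign vectors $\epsilon$ and $\epsilon'$. Multiply their right-hand sides by $R/\sqrt2$. For each remaining coordinate $l$, add the equation $\sqrt\lambda\,\theta^{(l)}=0$. The solution has norm $R$.

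The class $\mathcal L$ is invariant under orthogonal transformations of $X$. Choose coordinates in which the first component is the sum of the leading coordinates of the two copies, divided by $\sqrt2$. Then
$$\theta^{(1)}=\frac R{2\tau_m}\Big(\prod_i\epsilon_i+\prod_i\epsilon_i'\Big).$$

Let $\pi_0$ make the $2m+2$ signs uniform subject to their product being $-1$. Let $\pi_1$ do the same with product $+1$. Under $\pi_0$ we have $\theta^{(1)}=0$. Under $\pi_1$ it equals $\pm R/\tau_m$ with equal probabilities.

Each equation involves at most one sign. Given the indices $I_1,\dots,I_n$, a block therefore depends on at most $n\le2m+1$ signs. Any $2m+1$ signs are independent and uniform under both priors. So the priors form a hidden pair of size $R/\tau_m$, and Lemma 1 applies. ∎

### A.2 Proof for Theorem 2

**Part (i).** The estimated rows in each determinant are independent and unbiased. Each has second moment at most $M$ and mean squared error at most $4pM/n_k$. Replace the rows one at a time and use Hadamard's inequality. This shows that the vectors
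$$\eta_k^{[i]}=(\hat a_k^{[i]}-a_k,\ \hat d_k^{[i]}-d_k)^\top$$
satisfy $\mathbb E\|\eta_k^{[i]}\|^2\le C/n_k$. They are centered and mutually independent.

Let $v_c=(1,-c)^\top$. Let $z_c\in\mathbb R^K$ have entries $\sqrt{n_k}\,d_k(\theta_k^{(j)}-c)$, and put $Q(c)=\|z_c\|^2$. Let $E$ be the $K\times2$ matrix with rows $\sqrt{n_k}(\eta_k^{[1]}+\eta_k^{[2]})^\top$, and let $G=\sum_kn_k\eta_k^{[1]}\eta_k^{[2]\top}$. Then
$$\widehat Q(c)-Q(c)=z_c^\top Ev_c+v_c^\top Gv_c .$$

The vectors $z_c$ lie in a fixed subspace of dimension at most two. If $\Pi$ is the orthogonal projection onto it, independence gives $\mathbb E\|\Pi E\|_F^2\le C\operatorname{tr}\Pi\le C$. It also gives $\mathbb E\|G\|_F^2\le CK$. Simultaneously for all $|c|\le R$, we obtain
$$|\widehat Q(c)-Q(c)|\le\tfrac12Q(c)+\xi\sqrt K,\qquad
\xi=(1+R^2)\Big(\tfrac12\|\Pi E\|_F^2+K^{-1/2}\|G\|_F\Big),$$
where $\mathbb E\xi\le C_0$.

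Under the null, $Q(c)=0$ at the common value, so rejection implies $\xi>t$. In general $Q(c)\ge\lambda^{2p}D_j$ for every $c$. Under the stated alternative, acceptance therefore implies $\xi\ge\lambda^{2p}D_j/(4\sqrt K)$. Markov's inequality gives both bounds.

**Part (ii).** Since $D_j=nKs_j^2$, part (i) with $t=K^{1/4}$ gives $\rho_n(\mathcal L)=0$ for $n\ge2p$.

Now let $n\le2p-1$. Use the law (1) with the system of Lemma 3 for $d=p$, with right-hand sides multiplied by $R/\kappa$. For a set $U\subseteq\{1,\dots,p\}$, modify the law as follows. The signs $\epsilon_i$ with $i\notin U$ stay fixed within the block. Those with $i\in U$ are redrawn uniformly for each observation.

The modified law is a mixture of unmodified ones. It therefore satisfies the spectral and moment bounds, and $\|\mu\|\le\Lambda R/\kappa=\lambda R$. Hence it belongs to $\mathcal L$.

If $p\in U$, then $\mu=0$. If $i\in U$ for some $i<p$, then $\Sigma_{i,i+1}=0$. In that case $\Sigma$ is block diagonal and $\mu$ is a multiple of $e_p$. Thus $\theta^{(1)}=0$ whenever $U\ne\emptyset$.

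Let $U$ be uniform among sets of odd size under $\pi_0$, and among sets of even size under $\pi_1$. Under both priors, let the fixed signs be independent and uniform. Then $\theta^{(1)}=0$ under $\pi_0$. Under $\pi_1$, it has standard deviation
$$2^{-(p-1)/2}R/(\kappa\tau_{p-1})>0 .$$

Condition on $I_1,\dots,I_n$. Since $n<2p$, some equation $i$ is sampled at most once. Given $U$, the data from different equations are independent, and the law of the data from equation $i$ does not depend on whether $i\in U$. So the law of the block depends on $U$ only through $U\setminus\{i\}$, which is uniform under both priors. The priors form a hidden pair. ∎

### A.3 Proof for Theorem 3

Part (i) follows from Theorem 2 after an affine transformation of $Y$.

For part (ii), write $\psi=b'$. In each construction below, $Y$ takes two fixed values, one on each side of $\psi(0)$. Its conditional mean is affine in a parameter $\gamma\in\mathbb R^2$ and stays a fixed distance from both values. The law $F_\gamma$ is then affine in $\gamma$, and $\operatorname{Var}(Y\mid X)$ is bounded below. This gives the last condition of Assumption B.

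It suffices to treat $p=2$. For larger $p$, with probability $1/2$ draw $X$ uniformly from $e_3,\dots,e_p$ and give $Y$ conditional mean $\psi(0)$. The score equations decouple, and the added components of $\theta$ are zero.

**Case 1: $\psi$ is not a polynomial.** Let $I$ be binomial with parameters $n+1$ and $1/2$, and set
$$X=\Big((-1)^I,\ 1+\frac I{n+1}\Big)^\top .$$
The moment $\mathbb E\{X^{(1)}(X^{(2)})^l\}$ is a nonzero multiple of an $(n+1)$-st finite difference of $x^l$ on $[1,2]$. It vanishes for $l\le n$. By the mean value theorem for finite differences, it is nonzero for every $l>n$. In particular, $\Sigma=\mathbb EXX^\top$ is diagonal with entries in $[1,4]$.

Let $\mathbb E(Y\mid X)=\psi(0)+X^\top\Sigma^{-1}\gamma$, and define
$$\Gamma(\theta)=\mathbb E\big[X\{\psi(X^\top\theta)-\psi(0)\}\big].$$
The score equation shows that $F_{\Gamma(\theta)}$ has parameter $\theta$. Since $\|X\|\le\sqrt5$, there are $\varepsilon>0$ and $M$, not depending on $n$, such that these laws are well defined and belong to $\mathcal B_M$ for $\|\theta\|\le\varepsilon$.

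Write $\Gamma(0,t)=(f(t),g(t))$, and let $\mathcal C$ be this curve for $|t|\le\varepsilon$. We have $g(0)=0$ and $g'(0)>0$. The moment calculation gives $f(t)=O(t^{n+1})$. It also gives $f\not\equiv0$, because $\psi$ has a nonzero Taylor coefficient of order greater than $n$.

Suppose that a nonzero polynomial $P$ of degree at most $n$ vanishes on $\mathcal C$. Write $P(x,y)=x^lP_1(x,y)$ with $P_1(0,\cdot)\not\equiv0$. Analyticity gives $P_1(f(t),g(t))\equiv0$, and hence $P_1(0,g(t))=O(t^{n+1})$. So $P_1(0,\cdot)$ has a zero of order greater than its degree, a contradiction. Lemma 4(i) now applies with $\gamma^*=\Gamma(\varepsilon,0)$.

**Case 2: $\psi$ is a polynomial of degree $d>1$.** Since $\psi'>0$, the degree $d$ is odd. As $u\to\infty$, the polynomial $w\mapsto\psi(uw)/\psi(u)-1$ converges coefficientwise to $w^d-1$. One of its roots therefore tends to $e^{2\pi\mathrm i/d}$. For a sufficiently large real $u$, we obtain real numbers $\xi,\eta$ with
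$$\psi(\xi\pm\mathrm i\eta)=\psi(u),\qquad \eta\ne0,\qquad \xi\notin\{0,u\}.$$

Let $X$ be uniform on the linearly independent vectors $(\xi,\eta)^\top$ and $(\xi,-\eta)^\top$. Let $\gamma$ be the pair of conditional means of $Y$. The parameters $\theta=(1,t)$, $|t|\le1$, correspond to the curve
$$\mathcal C=\{(\psi(\xi+\eta t),\ \psi(\xi-\eta t)):|t|\le1\}.$$
The point $\gamma^*=(\psi(u),\psi(u))$ corresponds to $\theta=(u/\xi,0)$, whose first component is not $1$. With the two values of $Y$ far enough apart, all these laws lie in one class $\mathcal B_M$.

If a polynomial $P$ vanishes on $\mathcal C$, then $t\mapsto P(\psi(\xi+\eta t),\psi(\xi-\eta t))$ is the zero polynomial. Evaluating it at $t=\mathrm i$ gives $P(\gamma^*)=0$. Lemma 4(i) applies for every $n$.

**Correctly specified logistic models.** We use an irrational ratio, as in Theorem 3 of McCormack (2025). Let $X$ be uniform on $(0,1)^\top$ and $(1,\sqrt2)^\top$, and let $\gamma$ be the two success probabilities. The parameters $(0,t)$, $|t|\le1$, give the curve $(\sigma(t),\sigma(\sqrt2t))$.

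A polynomial vanishing on this curve vanishes along it for all real $t$, by analyticity. As $t\to-\infty$, its monomials behave as $e^{(i+l\sqrt2)t}$, and these rates are distinct. So the polynomial is zero. Apply Lemma 4(i) with the point corresponding to $\theta=(1,0)$. ∎

### A.4 Proof for the Upper Bound in Theorem 4

Let $m=\lfloor n/2\rfloor$. Since $\rho_n\le R$, we may assume that $N=m-p\ge1$. Put $s=r-1$, and let $\mathbb B$ be the ball of radius $R+1$ about the origin. Define
$$\Psi(\theta)=\mathbb E[X\{\sigma(X^\top\theta)-Y\}],\qquad H(\theta)=D\Psi(\theta)=\mathbb E\{\sigma'(X^\top\theta)XX^\top\}.$$
Then $\|\Psi\|\le A:=M^{1/r}$.

**Step 1: regularity of the inverse score.** Choose $B_0$ with $MB_0^{2-r}\le\lambda/2$. Then $\mathbb E[XX^\top1\{\|X\|\le B_0\}]\succeq(\lambda/2)I$, so $H\succeq c_1I$ on $\mathbb B$ for some $c_1>0$. Hence $\Psi$ is injective on $\mathbb B$ and has a $c_1^{-1}$-Lipschitz inverse.

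The image $\Psi(\mathbb B)$ contains every $z$ with $\|z\|<c_1/2$. Indeed, for such $z$, the expected loss minus $z^\top\theta$ is larger on the unit sphere about $\theta(F)$ than at its center. It therefore has a stationary point inside.

Let $l=\lceil s\rceil-1\ge1$. All derivatives of $\sigma$ are bounded, and $\mathbb E\|X\|^{s+1}\le M$. So the derivatives of $\Psi$ up to order $l$ are uniformly bounded, and those of order $l$ are uniformly $(s-l)$-Hölder. Repeated differentiation of $D\Psi^{-1}=(H\circ\Psi^{-1})^{-1}$ gives the same properties for $\Psi^{-1}$ on $\|z\|<c_1/2$.

Let $\varphi(z)$ be the $j$-th component of $\Psi^{-1}(z)$ on $\Psi(\mathbb B)$, and zero elsewhere. Let $P_\varphi$ be its Taylor polynomial of degree $l$ at zero. Then $\varphi(0)=\theta^{(j)}(F)$, and
$$|\varphi(z)-P_\varphi(z)|\le C\|z\|^s\qquad\text{for all }z\in\mathbb R^p. \tag{2}$$
For $\|z\|<c_1/2$ this is Taylor's theorem. For larger $z$ it follows from $|\varphi|\le R+1$ and $l<s$.

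**Step 2: a polynomial approximation to a point mass.** Fix a smooth, real, even function $\chi$, supported in the unit ball and equal to one near zero. With $\omega=N/(e^2A)$, define
$$J_0(z)=\int\chi(\xi/\omega)e^{\mathrm i\xi^\top z}\frac{d\xi}{(2\pi)^p},\qquad
J(z)=\int\chi(\xi/\omega)\sum_{a<N}\frac{(\mathrm i\xi^\top z)^a}{a!}\frac{d\xi}{(2\pi)^p}.$$
The Schwartz function $J_0$ has integral one, and all its moments of positive order vanish. Also $\int\|z\|^s|J_0(z)|\,dz=C\omega^{-s}$. By (2),
$$\Big|\int\varphi J_0-\varphi(0)\Big|\le C\omega^{-s}.$$

The function $J$ is a real polynomial of degree less than $N$. On the support of $\varphi$ we have $\|z\|\le A$, so
$$|J(z)-J_0(z)|\le C\omega^p\frac{(\omega A)^N}{N!}\le C\omega^pe^{-N}.$$
The change of variables $z=\Psi(\theta)$ now gives
$$\Big|\int_{\mathbb B}\theta^{(j)}J(\Psi(\theta))\det H(\theta)\,d\theta-\theta^{(j)}(F)\Big|\le CN^{-s}. \tag{3}$$

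**Step 3: unbiased estimation.** The expression $J(\Psi(\theta))\det H(\theta)$ is a known polynomial of degree at most $m$ in the entries of $\Psi(\theta)$ and $H(\theta)$. Each entry is the expectation of a known function of one observation, bounded in absolute value by $1+\|X\|^2$.

In each monomial, replace the $a$-th factor by its function evaluated at the $a$-th observation. Multiply by $\theta^{(j)}$ and integrate over $\mathbb B$. By independence and Fubini's theorem, the resulting statistic $g$ is unbiased for the integral in (3).

Moreover, $|g|\le C_m\prod_{a\le m}(1+\|X_a\|^2)$ for a constant $C_m$. So the moment of $g$ of order $r/2>1$ is bounded on $\mathcal T_r$. Lemma 2 gives $\rho_n(\mathcal T_r)\le CN^{-s}\le Cn^{1-r}$. ∎

### A.5 Proof for the Lower Bound in Theorem 4

**Step 1: an affine family.** Put
$$h=\frac1{200n},\qquad B=\frac{40}h,\qquad w=\frac{(2B)^{-r}}{40p}.$$
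For each integer $i$ with $|i|\le200n$, place mass $w(1+|i|)^{-2}$ on each of the two points $(X,Y)=(x_i^\pm,0)$, where
$$x_i^\pm=B\big(\pm(-1)^i,\ 1,\ -(i\mp\tfrac12)h,\ 0,\dots,0\big)^\top .$$
These points have total mass at most $5w$, and $\|x_i^\pm\|\le2B$.

For $\gamma\in[-1,1]$, let
$$u(\gamma)=\sigma^{-1}(\tfrac12+\tfrac\gamma8),\qquad \theta_\gamma^\circ=(0,u(\gamma),1,0,\dots,0)^\top .$$
Note that $u(0)=0$, $|u|<0.52$ and $u'\ge1/2$. Spread the remaining mass equally over $X=e_1,\dots,e_p$, with $\mathbb P(Y=1\mid X=e_l)=\sigma(e_l^\top\theta_\gamma^\circ)$.

The resulting law $F_\gamma$ is affine in $\gamma$. It satisfies $\mathbb E\|X\|^r\le2$ and $\mathbb EXX^\top\succeq I/(2p)$.

**Step 2: locating the minimizers.** The expected loss $L_\gamma$ is smooth and coercive, with positive definite Hessian. Let $\bar\theta_\gamma$ minimize it subject to $\theta^{(1)}=0$. By the implicit function theorem, $\bar\theta_\gamma$ is continuous in $\gamma$.

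The points $x_i^\pm$ contribute a vector of norm at most $10wB$ to $\nabla L_\gamma$. For $\theta$ equal to either $\theta(F_\gamma)$ or $\bar\theta_\gamma$, the first-order conditions therefore give
$$\|\sigma(\theta)-\sigma(\theta_\gamma^\circ)\|\le20pwB\le h/320,$$
where $\sigma$ acts coordinatewise. All these values of $\sigma$ lie in $[1/4,3/4]$, where $\sigma^{-1}$ is $8$-Lipschitz. Hence
$$\|\theta-\theta_\gamma^\circ\|\le h/40. \tag{4}$$
In particular $\|\theta(F_\gamma)\|\le2$, so $F_\gamma\in\mathcal T_r$.

**Step 3: many members of the family have first component zero.** Let $f(\gamma)=\partial_1L_\gamma(\bar\theta_\gamma)$. If $f(\gamma)=0$, then $\bar\theta_\gamma$ is the global minimizer and $\theta^{(1)}(F_\gamma)=0$.

Set $a=40\bar\theta_\gamma^{(3)}$ and $t=\bar\theta_\gamma^{(2)}/(h\bar\theta_\gamma^{(3)})$. By (4), $a\ge20$ and $|t-u(\gamma)/h|\le1/4$. Only the points $x_i^\pm$ contribute to $f$, and
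$$f(\gamma)=wB\sum_i\frac{(-1)^i\beta_i}{(1+|i|)^2},\qquad
\beta_i=\sigma\big(a(t-i+\tfrac12)\big)-\sigma\big(a(t-i-\tfrac12)\big).$$

Suppose that $u(\gamma)=lh$ for an integer $l$. Then $\beta_l\ge1-2e^{-5}$, and $0\le\beta_i\le e^{-5|i-l|}$ for $i\ne l$. Also $(1+|l|)^2/(1+|i|)^2\le4^{|i-l|}$. Consequently,
$$(-1)^lf(\gamma)\ge\frac{wB}{(1+|l|)^2}\Big\{1-2e^{-5}-2\sum_{d\ge1}(4e^{-5})^d\Big\}\ge\frac{wB}{2(1+|l|)^2}. \tag{5}$$

The points with $u(\gamma)\in h\mathbb Z$ divide $[-1,1]$ into intervals of length at most $2h$. By (5), $f$ has a zero between any two consecutive such points. Choosing one zero from each interval between them gives a finite set $\mathcal C$ on which $\theta^{(1)}(F_\gamma)=0$. Every point of $[-1,1]$ is within $4h=1/(50n)$ of $\mathcal C$.

**Step 4: the central member has a nonzero first component.** Consider the profile $\ell(x)=\min\{L_0(\theta):\theta^{(1)}=x\}$. Its second derivative is a Schur complement of $\nabla^2L_0$, so
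$$0<\ell''\le\tfrac14\mathbb E(X^{(1)})^2\le\tfrac14(1+5wB^2)\le\tfrac12 .$$
By (5), $\ell'(0)=f(0)\ge wB/2$. Since $\ell'$ vanishes at $\theta^{(1)}(F_0)$, it follows that $|\theta^{(1)}(F_0)|\ge wB$.

Lemma 5 and Lemma 4(ii), with $\gamma^*=0$, give $\rho_n(\mathcal T_r)\ge wB/3=c\,n^{1-r}$. ∎

## Appendix B. Proofs for Lemmas

**Lemma 3 (A chain of equations).** *For every $d\ge1$ there are vectors $x_i(\pm1)\in\mathbb R^d$ and numbers $y_i(\pm1)$, $1\le i\le d$, with the following properties for all $\epsilon\in\{\pm1\}^d$.*

*(a) The matrix $\sum_ix_i(\epsilon_i)x_i(\epsilon_i)^\top$ is tridiagonal with spectrum in $[\lambda,\Lambda]$, and its $(i,i+1)$ entry is a fixed multiple of $\epsilon_i$. The vector $\sum_ix_i(\epsilon_i)y_i(\epsilon_i)$ is a fixed multiple of $\epsilon_de_d$.*

*(b) The solution of the equations $x_i(\epsilon_i)^\top\theta=y_i(\epsilon_i)$ has $\|\theta\|=1$ and $\theta^{(1)}=\epsilon_1\cdots\epsilon_d/\tau_{d-1}$.*

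*Proof.* For $d=1$, take $x_1=\sqrt\lambda$ and $y_1=\epsilon_1\sqrt\lambda$. Otherwise let $m=d-1$, and let $\widetilde T$ be as in A.1. Let $z_0<\dots<z_m$ be the points of $[\lambda,\Lambda]$ with $\widetilde T(z_i)=(-1)^i$.

Lagrange interpolation gives $P(0)=\sum_ia_iP(z_i)$ for $\deg P\le m$, where
$$a_i=\prod_{l\ne i}\frac{z_l}{z_l-z_i}.$$
The sign of $a_i$ is $(-1)^i$. Taking $P=\widetilde T$ gives $\sum_i|a_i|=\tau_m$.

Define unit vectors $g,u$ by $g_i=(|a_i|/\tau_m)^{1/2}$ and $u_i=(-1)^ig_i$. Let $A=\operatorname{diag}(z_i)$. Then
$$g^\top u=1/\tau_m,\qquad g^\top A^lu=0\quad(1\le l\le m).$$
The vectors $g,Ag,\dots,A^mg$ are linearly independent, by the Vandermonde determinant. Pass to the orthonormal basis obtained from them by the Gram–Schmidt process, and index it by $1,\dots,d$. In this basis $A$ is tridiagonal, $u^{(1)}=1/\tau_m$, and $Au$ is a multiple of $e_d$.

Write $A=D^\top D$, where the Cholesky factor $D$ is upper bidiagonal. Since $D^\top e_d$ is a nonzero multiple of $e_d$, we have $Du=ye_d$ for some $y$. Define
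$$x_i(\epsilon_i)=D_{ii}e_i+\epsilon_iD_{i,i+1}e_{i+1},\quad y_i=0\quad(i<d),\qquad x_d=D_{dd}e_d,\quad y_d=\epsilon_dy .$$

Let $S$ be diagonal with $S_{ii}=\epsilon_i\cdots\epsilon_d$. The matrix with rows $x_i(\epsilon_i)^\top$ is $SDS$. Its Gram matrix is $SAS$, and the solution of the system is $Su$. Both claims follow. ∎

**Lemma 4 (Hidden pairs in affine families).** *Let $F_\gamma\in\mathcal F$ depend affinely on a finite-dimensional parameter $\gamma$. Suppose that $\theta^{(j)}(F_\gamma)=c$ on a set $\mathcal C$, and that $\theta^{(j)}(F_{\gamma^*})=c^*\ne c$.*

*(i) If every polynomial of degree at most $n$ that vanishes on $\mathcal C$ also vanishes at $\gamma^*$, then a hidden pair exists.*

*(ii) If $\mathcal C$ is finite and $|P(\gamma^*)|\le2\max_{\mathcal C}|P|$ for every polynomial $P$ of degree at most $n$, then there is a hidden pair of size at least $|c^*-c|/3$.*

*Proof.* In case (i), finite-dimensional duality gives finitely many $\gamma_i\in\mathcal C$ and real numbers $a_i$ such that
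$$P(\gamma^*)=\sum_ia_iP(\gamma_i)\qquad\text{whenever }\deg P\le n.$$
In case (ii), the Hahn–Banach theorem gives such a formula with $\sum_i|a_i|\le2$. Taking $P=1$ shows that $\sum_ia_i=1$.

Write $a_i^\pm$ for the positive and negative parts, and put $a=\sum_ia_i^-$. Define the probability measures
$$\pi_0=\frac{\delta_{\gamma_1}+\sum_ia_i^+\delta_{\gamma_i}}{2+a},\qquad
\pi_1=\frac{\delta_{\gamma^*}+\delta_{\gamma_1}+\sum_ia_i^-\delta_{\gamma_i}}{2+a}.$$
They integrate polynomials of degree at most $n$ equally. The probability of any event under $F_\gamma^{\otimes n}$ is such a polynomial. So they form a hidden pair, of size $|c^*-c|\sqrt{1+a}/(2+a)$. In case (ii) we have $a\le1/2$, which gives the stated bound. ∎

The last lemma is an elementary relative of the bounds of Rakhmanov (2007) for equally spaced points.

**Lemma 5.** *Let $\mathcal C\subset[-1,1]$ be finite, and suppose that every point of $[-1,1]$ is within $1/(50n)$ of $\mathcal C$. Then $|P(0)|\le2\max_{\mathcal C}|P|$ for every real polynomial $P$ of degree at most $n$.*

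*Proof.* Let $Q(x)=(1-x^2)^nP(x)$, and normalize so that $\max_{[-1,1]}|Q|=|Q(x_0)|=1$. Then $|P|\le(4/3)^n$ on $[-1/2,1/2]$. The extremal property of Chebyshev polynomials gives $|P|\le(4/3)^nT_n(2)\le5^n$ on $[-1,1]$. Hence $1-x_0^2\ge1/5$.

Within distance $1/(50n)$ of $x_0$ we have $1-x^2\ge4/25$. There, Bernstein's inequality gives
$$|Q'(x)|\le\frac{3n}{\sqrt{1-x^2}}\le\frac{15n}2 .$$
So some $x\in\mathcal C$ has $|P(x)|\ge|Q(x)|\ge1/2$, while $|P(0)|=|Q(0)|\le1$. ∎
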